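# Minimum Distance Accuracy Without the Pathologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum distance estimates resist departures from the model, but Donoho and Liu showed that their variance can be unbounded arbitrarily near it. We obtain the first property without the second. Take any model of finite metric dimension for the Kolmogorov, Kuiper, Lévy, Prohorov, variation or Hellinger distance, and any $L$-Lipschitz parameter with values in a Hilbert space. For each $\delta>0$ there is an estimator with the minimum distance error bound, up to a factor depending only on $\delta$, whose unit linear contrasts are sub-Gaussian with variance at most $(1+\delta)L^2/(4n)$. This holds for every $n$ and every distribution of independent data. For loss measured in a finite-dimensional normed space, the best variance constant over all models is $\kappa^2L^2/4$, where $\kappa$ is the constant for extending Lipschitz maps from Hilbert space into that space. At the $N(\theta,I_d)$ model with $|\theta|\le R$, bias $O(\varepsilon)$ and variance $(1+\delta)/n$ are attained throughout a small $\varepsilon$-neighborhood once $n\gtrsim d/\varepsilon^2+\log R$. In high dimensions the term $d/\varepsilon^2$ is necessary. No computational efficiency is claimed.

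## 1. Introduction

It is natural to think that an estimator can be robust in every model, or have well-behaved sampling fluctuations, but not both. Minimum distance (MD) functionals have nearly the smallest possible bias over neighborhoods of any model [Donoho and Liu (1988a)]. Yet Donoho and Liu (1988b) found distributions arbitrarily near $N(\theta,1)$ at which MD estimates have huge variance, or fail to converge at all. They traced this to the faceted balls of non-Hilbertian distances.

Smooth procedures, such as the $M$-estimators of Huber (1964), avoid the problem in one dimension. In higher dimensions they have a problem of their own. He and Simpson (1993) showed that locally linear Fisher consistent functionals cannot match the dimension-free bias of the minimum variation distance functional.

This paper shows that no choice is necessary when the *loss* is Hilbertian, whatever the shape of the neighborhoods. For a Lipschitz parameter on a model of finite metric dimension, we construct an estimator with the MD error bound whose linear contrasts concentrate at rate $n^{-1/2}$ under every distribution. The variance bound does not involve the dimension, the size of the departure from the model, or any smoothness of the model. Its constant is best possible. We also identify three pathologies that no estimator removes. They come from certain non-Hilbertian losses, from samples smaller than $d/\varepsilon^2$, and from the minimum Hellinger distance functional itself. The last result answers a question left open by Donoho and Liu.

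General robust estimators with optimal *risk* are well known. See Le Cam (1973), Birgé (1983), Yatracos (1985) and Baraud, Birgé and Sart (2017), and for high-dimensional problems Chen, Gao and Ren (2018) and Zhu, Jiao and Steinhardt (2022). At distance $\varepsilon$ from the model, their risk bounds leave room for fluctuations of size $\varepsilon$ at every sample size.

Averaging over subsamples [Hoeffding (1948), Bühlmann and Yu (2002)] reduces these fluctuations. In a model of dimension $D$, combining it with such a risk bound gives a variance bound of order $D/n$ for a contrast. Our main result removes the factor $D$.

Related questions are studied by Kur, Putterman and Rakhlin (2023), who bound the total variance of least squares. Chakraborty, Luo and Barber (2026), Iverson, Kamath, Mouzakis and Smith (2026) and Jaffe, Yang, García Trillos and Sen (2026) study sensitivity to changes in the observations.

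*Some notation.* For finite measures put $h^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ and $\nu f=\int f\,d\nu$. For sets of distributions put
$$h(\mathcal C,\mathcal C')=\sup_\pi\ \inf_{P\in\mathcal C,\,P'\in\mathcal C'}h(P|_\pi,P'|_\pi),$$
where $\pi$ runs over finite measurable partitions of the sample space. Using partitions lets us treat undominated sets.

A pseudometric $\mu$ on distributions is *admissible* if its closed balls $B(Q,r)$ are convex and
$$h\big(B(Q,r),B(Q',r')\big)\ge\mu(Q,Q')-r-r'.\tag{1.1}$$
By Lemma 4.4, every distance $\sup_{f\in\mathcal F}|Pf-Qf|$ with $0\le f\le1$ is admissible. So are all the distances in this table:

| Distance | Behavior of the MD estimate near $N(\theta,1)$ | Source |
|---|---|---|
| Kolmogorov, Kuiper, Lévy | variance unbounded | Donoho and Liu (1988b) |
| Variation, Prohorov | may have no limit | Donoho and Liu (1988b) |
| Hellinger | may converge arbitrarily slowly | Theorem 7 |

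A model $\mathcal M$ has *dimension at most $D$ above scale $\eta$*, where $D\ge1$ and $\eta\ge0$, if the following holds for all positive $r\ge\eta$ and all $x\ge2$. A ball of radius $xr$ centered in $\mathcal M$ contains at most $x^D$ points of $\mathcal M$ at mutual distances exceeding $r$.

We write $|\cdot|$ for the norm of a Hilbert space. Throughout, $\delta\in(0,1)$, and $C,c$ are positive constants depending only on $\delta$, which may change from line to line.

## 2. Estimators free of the pathologies

Call an estimator $\hat\theta_n$ *$v$-stable* if, for independent $X_1,\dots,X_n$ with arbitrary and possibly different laws,
$$\operatorname{Var}\langle u,\hat\theta_n\rangle\le\frac vn,\qquad
\log E\exp\{s\langle u,\hat\theta_n-E\hat\theta_n\rangle\}\le\frac{vs^2}{n}\tag{2.1}$$
for all unit vectors $u$ and all real $s$. No model appears in this definition.

*Bounded variance.* Our basic result says that a condition on *pairs* of hypotheses suffices for stability in all directions at once. Think of $\mathcal C_i$ as a set of distributions under which the answer should be within about $b_i$ of $\theta_i$.

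**THEOREM 1.** *Let $\mathcal C_1,\dots,\mathcal C_N$ be nonempty convex sets of distributions, and put $h_{ij}=h(\mathcal C_i,\mathcal C_j)$. Let $\theta_1,\dots,\theta_N$ be points of a Hilbert space. Suppose that $V>0$ and $b_1,\dots,b_N\ge0$ satisfy*
$$|\theta_i-\theta_j|^2\le4Vh_{ij}^2+b_i^2+b_j^2\quad\text{for all }i,j.\tag{2.2}$$
*For every $n$ there is a symmetric $(1+\delta)V$-stable estimator $\hat\theta_n$ with the following property. If the observations are independent and the average of their laws lies in $\mathcal C_i$, then for each $t>0$, with probability at least $1-e^{-t}$,*
$$|\hat\theta_n-\theta_i|^2\le(1+\delta)b_i^2+CV\frac{D_i+t}{n},\qquad
D_i=\log\Big(1+\sum_je^{-cn(h_{ij}^2+b_j^2/V)}\Big).\tag{2.3}$$

Condition (2.2) is a bound on a Hellinger modulus of continuity, as in Donoho and Liu (1991). The quantity $D_i$ is a local entropy and is at most $\log(N+1)$. Taking the $\mathcal C_i$ to be balls gives the main result.

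**THEOREM 2.** *Let $\mu$ be admissible and let $\mathcal M$ have dimension at most $D$ above scale $\eta$. Let $\theta$ map $\mathcal M$ into a Hilbert space, with $|\theta(Q)-\theta(Q')|\le L\mu(Q,Q')$. For every $n$ there is a symmetric $(1+\delta)L^2/4$-stable estimator $\hat\theta_n$ with the following property. For i.i.d. observations from any $P$, any $Q\in\mathcal M$ and any $t>0$, with probability at least $1-e^{-t}$,*
$$|\hat\theta_n-\theta(Q)|\le CL\Big\{\mu(P,Q)+\eta+\sqrt{(D+t)/n}\Big\}.\tag{2.4}$$

For comparison, the triangle inequality bounds the error of the MD functional by $2L\mu(P,Q)$. Our estimator does not need to know $\mu(P,Q)$.

Here are two examples. First, take $\mu=h$ on a dominated model and let $\theta(Q)$ be the root density, so that $L=1$. Suppose the $\eta$-packing number is at most $2^{n\eta^2}$, with $n\eta^2\ge1$. Then (2.4) gives the Le Cam–Birgé rate $\eta$, and every unit linear functional of the estimate has variance at most $(1+\delta)/(4n)$.

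Second, take $\mu$ to be variation distance on the model $N(\theta,I_d)$, with $\theta$ an $s$-sparse vector in the unit ball. At distance $\varepsilon$ from the model the error is of order $\varepsilon+\sqrt{s\log(ed/s)/n}$. Every contrast has variance $O(1/n)$, even though the estimator must search for the support.

The construction can be understood geometrically. Square roots of measures lie in a Hilbert space. We lift each measure out of that space, in a new orthogonal direction, by an amount that reflects how badly it fits $\mathcal C_i$, and we attach the value $\theta_i$ to the lifted point. The faceted geometry of the neighborhoods affects only the heights. Kirszbraun's theorem then gives a functional that is Lipschitz for $h$ and accurate wherever some height is small.

This alone does not give stability, since changing one observation can move the empirical measure by order $n^{-1/2}$ in $h$. We therefore average the functional over random weights. When the weights can be near zero, an observation can fade out and another fade in at small quadratic cost. A near-extremal function for Hardy's inequality makes this cost nearly optimal.

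Several ingredients are borrowed. The tests between convex sets follow Le Cam and Birgé, and the coupling argument follows Marton (1996) and Bobkov and Götze (1999). Random weighting goes back to Rubin (1981). Lipschitz extension has been used to stabilize procedures in privacy [Kasiviswanathan et al. (2013)] and in approximation theory [Cohen et al. (2022)].

*A fixed estimand.* In (2.1) the centering depends on $n$. To remove this dependence, fix $k$ and put $T(P)=E_P\hat\theta_k$. For $n\ge k$, let $U_n$ be the average of $\hat\theta_k$ over all subsamples of size $k$. Write $W_1$ for the Wasserstein distance between laws on the line.

**THEOREM 3.** *Let $\hat\theta_k$ be the estimator of Theorem 2, and put $v=(1+\delta)L^2/4$. For i.i.d. observations from any $P$, all $n\ge k$ and all unit vectors $u$:*

(i) $|T(P)-\theta(Q)|\le CL\{\mu(P,Q)+\eta+\sqrt{D/k}\}$ *for every $Q\in\mathcal M$.*

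(ii) $EU_n=T(P)$, $\operatorname{Var}\langle u,U_n\rangle\le v/n$, *and* $P\{\langle u,U_n-T(P)\rangle>\sqrt{8vt/n}\}\le e^{-t}$ *for $t>0$.*

(iii) *The law of $\sqrt n\langle u,U_n-T(P)\rangle$ is within $7\sqrt{vk/n}$ of $N(0,\sigma^2)$ in $W_1$, for some $\sigma^2=\sigma^2(P,u)\le v$.*

*The normal model.* Admissible distances are bounded, so Theorem 2 gives a large $L$ when the parameter set is large. For normal location this can be avoided, and the variance can be brought arbitrarily close to that of the sample mean. Let $\mu_H(P,Q)$ be the supremum of $|P(A)-Q(A)|$ over half-spaces $A\subset\mathbb R^d$. For $d=1$ this is the Kolmogorov distance. Its neighborhoods contain the variation neighborhoods of the same radius.

**THEOREM 4.** *Let $d\ge1$, $R\ge2$ and $0<\varepsilon\le c$, and let $k\ge C(d/\varepsilon^2+\log R)$ be an integer. There are a functional $T$ and estimators $U_n$, $n\ge k$, with the following properties. If the observations are i.i.d. from $P$, and $\mu_H(P,N(\theta,I_d))\le\varepsilon$ with $|\theta|\le R$, then for every unit vector $u$,*
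$$|T(P)-\theta|\le C\varepsilon,\qquad EU_n=T(P),\qquad \operatorname{Var}\langle u,U_n\rangle\le\frac{1+\delta}{n}.$$
*Moreover, the law of $\sqrt n\langle u,U_n-T(P)\rangle$ is within $C\sqrt{k/n}$ of $N(0,\sigma^2)$ in $W_1$, for some $\sigma^2=\sigma^2(P,u)\le1+\delta$.*

For fixed $\varepsilon$ and $R$, the normal approximation thus needs only $n/d\to\infty$.

*Interpretation.* Donoho and Liu observed that, for their non-Hilbertian MD estimates, intervals of half-length $A/\sqrt n$ cannot cover the population value throughout a neighborhood, whatever the constant $A$. Theorem 3 gives such intervals for each contrast of $T(P)$, valid at every $P$ and every $n\ge k$. Their length does not involve the dimension.

These are intervals for $T(P)$. The functional $T$ depends on $k$, and is Fisher consistent only up to the error in part (i). The estimates need not lie in $\theta(\mathcal M)$. Our constant $C$ grows exponentially in $1/\delta$.

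## 3. Pathologies that cannot be removed

*Non-Hilbertian losses.* We have seen that the geometry of the distance is no obstacle. The geometry of the loss can be one, and its effect can be found exactly.

Let $\mathbb B$ be a finite-dimensional normed space. Let $\kappa(\mathbb B)$ be the least $\kappa$ such that every 1-Lipschitz map from a subset of a Hilbert space into $\mathbb B$ has a $\kappa$-Lipschitz extension to the whole space. In (2.1), let $u$ now range over linear functionals of norm one.

**THEOREM 5.** (i) *Theorem 2 holds for $\mathbb B$-valued parameters, with $L$ replaced by $\kappa(\mathbb B)L$ in its conclusions.*

(ii) *Let $0<v<\kappa(\mathbb B)^2/4$ and $r>0$. There are a finite model $\mathcal M$ of laws $N(z,I_m)$ and a parameter $\theta:\mathcal M\to\mathbb B$, 1-Lipschitz for $h$, such that every sequence of estimators consistent on $\mathcal M$ satisfies*
$$\liminf_n\ \sup_{P,u}\ n\operatorname{Var}_P\langle u,\hat\theta_n\rangle>v.$$
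*Here $P$ ranges over the laws $N(z,I_m)$ within Hellinger distance $r$ of $\mathcal M$.*

Thus $\kappa(\mathbb B)^2L^2/4$ is the exact variance constant over all models. In particular, $L^2/4$ cannot be lowered in Theorem 2.

We have $\kappa=1$ for Euclidean space and for the faceted space $\ell_\infty^d$. The constant $\kappa(\ell_q^d)$ is bounded in $d$ for $1<q\le2$ [Ball (1992)], and a recent preprint [OpenAI (2026)] reports the same for $q=1$. For $2<q<\infty$ it is unbounded in $d$ [Naor (2001)]. So no dimension-free variance bound is possible for $\ell_4$ loss, although the $\ell_4$ ball has no facets.

*Small samples.* Below the sample size in Theorem 4, dimension-free bias forces the variance up by a factor of order $d$. This happens at the model itself.

**THEOREM 6.** *For every $K\ge1$ there is $c_K>0$ with the following property. Let $0<\varepsilon\le c_K$ and $n\le c_Kd/\varepsilon^2$. Suppose that $|E_P\hat\theta_n-\theta|\le K\varepsilon$ whenever $|\theta|\le1$ and $P$ is within variation distance $\varepsilon$ of $N(\theta,I_d)$. Then under $N(0,I_d)$ the $d$ coordinates of $\hat\theta_n$ have average variance at least $c_Kd/n$.*

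The proof uses hidden-direction alternatives of the kind introduced by Diakonikolas, Kane and Stewart (2017).

*The Hellinger functional.* One might hope to get Theorem 3 for $\mu=h$ from the minimum Hellinger distance functional $T_h$ of Beran (1977). Donoho and Liu (1988b, Theorem 6) showed that near $N(\theta,1)$ it is unique, continuous and differentiable, with bounded formal variance. They left open whether its estimate is asymptotically normal throughout a neighborhood. With the usual centering at $T_h(P)$, it is not.

**THEOREM 7.** *Let $r>0$ be sufficiently small. For any estimators $\hat\theta_n$ and any positive $a_n\to0$, there is a distribution $P$ with a density and with $h(P,N(0,1))<r$ such that*
$$P\{|\hat\theta_n-T_h(P)|>a_n\}>1/3\quad\text{for infinitely many }n.$$

Taking $a_n=n^{-1/4}$ rules out root-$n$ consistency throughout the neighborhood, for every choice of kernel and bandwidth. Ritov and Bickel (1990) found a similar gap between differentiability and estimability for the integral of a squared density.

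## 4. Proofs

**PROOF OF THEOREM 1.** Put $\alpha=\delta/20$ and $\psi(s)=1-s-\alpha(1-s)^2$. Lemma 4.1 provides a finite partition $\pi$ and $\pi$-measurable functions $g_{ij}=1/g_{ji}$, with values in $[\alpha,1/\alpha]$, such that
$$a_{ij}:=\inf_{P\in\mathcal C_i}P\psi(g_{ij})\quad\text{satisfies}\quad a_{ij}+a_{ji}\ge(1-4\alpha)h_{ij}^2.\tag{4.1}$$
Replace each observation by the atom containing it. The sample space is now the finite set $\pi$, so no measurability questions arise.

For a finite measure $\nu$ on $\pi$ define
$$Z_i(\nu)=\max_j\big[a_{ij}-\nu(1-g_{ij})-\alpha(h_{ij}^2+b_j^2/V)\big]_+.$$
For $p,q\ge0$ and $g>0$ we have $(\sqrt p-\sqrt q)^2\ge p(1-g)+q(1-1/g)$. Hence, for all $\nu,\nu',i,j$,
$$\begin{aligned}h^2(\nu,\nu')&\ge\nu(1-g_{ij})+\nu'(1-g_{ji})\\&\ge(1-6\alpha)h_{ij}^2-\alpha(b_i^2+b_j^2)/V-Z_i(\nu)-Z_j(\nu').\end{aligned}$$
Put $\Lambda^2=4V/(1-6\alpha)$ and $r_i(\nu)^2=(1+\delta)b_i^2+\Lambda^2Z_i(\nu)$. Since $4\alpha/(1-6\alpha)\le\delta$, condition (2.2) gives
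$$|\theta_i-\theta_j|^2\le\Lambda^2h^2(\nu,\nu')+r_i(\nu)^2+r_j(\nu')^2.\tag{4.2}$$

By Lemma 4.2 there is a map $S$, $\Lambda$-Lipschitz for $h$, with $|S(\nu)-\theta_i|\le r_i(\nu)$ for all $\nu$ and $i$. Let $w_1,\dots,w_n$ be the i.i.d. weights of Lemma 4.3, independent of the data. They satisfy $0\le w\le W$ and $Ew=1$. Define
$$\nu_n=\frac1n\sum_{l=1}^nw_l\,\delta_{X_l},\qquad\hat\theta_n=E_wS(\nu_n),\tag{4.3}$$
where $\delta_x$ is the point mass at $x$ and $E_w$ averages over the weights only. By Lemma 4.3, $\hat\theta_n$ is stable with constant $(1+\alpha)V/(1-6\alpha)\le(1+\delta)V$.

To prove (2.3), put $\lambda=\alpha/W$. We have $e^x\le1+x+x^2$ for $x\le1$, and $Ew^2\le W$. So for $g\in[\alpha,1/\alpha]$,
$$E_we^{\lambda w(g-1)}\le1+\lambda(g-1)+\lambda\alpha(g-1)^2=1-\lambda\psi(g).$$
If the average of the laws $P_l$ of the observations is in $\mathcal C_i$, independence gives
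$$Ee^{-\lambda n\nu_n(1-g_{ij})}\le\exp\Big\{-\lambda\sum_lP_l\psi(g_{ij})\Big\}\le e^{-\lambda na_{ij}}.$$
Summing over $j$ yields $Ee^{\lambda nZ_i(\nu_n)}\le e^{D_i}$, with $c=\lambda\alpha$. By the inequalities of Jensen and Markov, $E_wZ_i(\nu_n)\le(D_i+t)/(\lambda n)$ with probability at least $1-e^{-t}$. Finally, $|\hat\theta_n-\theta_i|^2\le E_wr_i(\nu_n)^2$. □

**LEMMA 4.1.** *There are a partition $\pi$ and functions $g_{ij}$ as in (4.1).*

**PROOF.** Refining a partition cannot decrease Hellinger distances. So one partition $\pi$ satisfies $h^2(P|_\pi,P'|_\pi)\ge(1-\alpha)h_{ij}^2$ for all $i,j$, $P\in\mathcal C_i$ and $P'\in\mathcal C_j$. Put $g_{ii}=1$. For $i<j$ consider
$$\Psi(p,q,g)=\sum_{x\in\pi}\{p(x)\psi(g(x))+q(x)\psi(1/g(x))\}.$$
Here $p$ and $q$ range over the closures of the restrictions of $\mathcal C_i$ and $\mathcal C_j$, and $g$ ranges over $[\alpha,1/\alpha]^\pi$. These sets are compact and convex. The function $\Psi$ is linear in $(p,q)$. It is concave in $g$, because $\psi$ is concave and decreasing on $(0,\infty)$. By the minimax theorem it suffices to prove $\max_g\Psi(p,q,g)\ge(1-3\alpha)h^2(p,q)$.

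This can be checked one atom at a time. By symmetry assume $q\le p$ and $p>0$. Put $s=\sqrt{q/p}$ and $g=\max(s,\alpha)$. Then
$$p(1-g)+q(1-1/g)=p(1-g)(1-s^2/g)\ge(1-\alpha)p(1-s)^2.$$
Both $p(1-g)^2$ and $q(1-1/g)^2=p(s/g)^2(1-g)^2$ are at most $p(1-s)^2=(\sqrt p-\sqrt q)^2$. The claim follows. □

**LEMMA 4.2.** *Suppose (4.2) holds for all $i,j$ and all finite measures $\nu,\nu'$ on a finite set $\pi$, with nonnegative functions $r_i$. Then there is a map $S$ with $|S(\nu)-S(\nu')|\le\Lambda h(\nu,\nu')$ and $|S(\nu)-\theta_i|\le r_i(\nu)$.*

**PROOF.** Adjoin to $\mathbb R^\pi$ orthonormal vectors $\mathbf e_{\nu,i}$, one for each pair $(\nu,i)$. Send the point $\Lambda\sqrt\nu+r_i(\nu)\mathbf e_{\nu,i}$ to $\theta_i$. For distinct pairs, the squared distance between the corresponding points is the right side of (4.2). So this map is well defined and 1-Lipschitz.

Kirszbraun's (1934) theorem, in its Hilbert space form, states that a 1-Lipschitz map from a subset of one Hilbert space into another has a 1-Lipschitz extension to the whole space. Let $S(\nu)$ be the value of such an extension at $\Lambda\sqrt\nu$. □

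**LEMMA 4.3.** *For each $\alpha\in(0,1)$ there is a weight distribution with mean one on a bounded interval $[0,W]$ such that the following holds. For every finite set $\pi$, every $n$ and every $S$ that is $\Lambda$-Lipschitz for $h$, the estimator (4.3) is $(1+\alpha)\Lambda^2/4$-stable.*

**PROOF.** *The weights.* Put $\ell=2+2/\alpha$ and $a=e^{-\ell}$. For $y\ge0$ define
$$\omega(y)=\frac{(\max(y,a)^{-1/2}-1)_+}{(\ell-2+2\sqrt a)^{1/2}}.$$
This function is bounded and Lipschitz, and it vanishes for $y\ge1$. Direct integration gives
$$\int_0^1\omega^2=1,\qquad4\int_0^1y^2\omega'(y)^2\,dy=\frac{\ell}{\ell-2+2\sqrt a}\le1+\alpha.$$
Let $w=\omega(U)^2$, with $U$ uniform on $(0,1)$.

Put $\omega_p(y)=\omega(y/p)$ for $p>0$, and $\omega_0=0$. In $L_2(0,\infty)$ we have $\|\omega_p\|^2=p$ and $\|\partial_p\omega_p\|^2\le(1+\alpha)/(4p)$. Integrating in $p$ gives
$$\|\omega_p-\omega_q\|^2\le(1+\alpha)(\sqrt p-\sqrt q)^2,\qquad p,q\ge0.$$

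*One observation.* Now let $p$ and $q$ be distributions on $\pi$. Draw $(X,Y)$ uniformly from $G_p=\{(x,y):0<y<p(x)\}$. Then $X$ has law $p$, and $w=\omega_{p(X)}(Y)^2$ is a weight independent of $X$. Define $(X',Y')$ and $w'$ in the same way from $q$. Couple the two points so that they coincide whenever either lies in $G_p\cap G_q$.

The quantity $h^2(w\delta_X,w'\delta_{X'})$ equals $(\sqrt w-\sqrt{w'})^2$ when the points coincide, and is at most $w+w'$ otherwise. Therefore
$$Eh^2(w\delta_X,w'\delta_{X'})\le\sum_x\|\omega_{p(x)}-\omega_{q(x)}\|^2\le(1+\alpha)h^2(p,q).\tag{4.4}$$

*The whole sample.* Let $\mathbf P=P_1\times\dots\times P_n$, and let $\mathbf Q\ll\mathbf P$ be a distribution on $\pi^n$. Write $Q_l$ for the $\mathbf Q$-conditional law of $X_l$ given its predecessors. Apply the coupling (4.4) successively to $Q_l$ and $P_l$, for $l=1,\dots,n$.

This produces samples with laws $\mathbf Q$ and $\mathbf P$. Each carries i.i.d. weights that are independent of that sample. Since $h^2(\sum\nu_l,\sum\nu_l')\le\sum h^2(\nu_l,\nu_l')$, their weighted empirical measures satisfy
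$$Eh^2(\nu_n,\nu_n')\le\frac{1+\alpha}n\sum_lE_{\mathbf Q}h^2(Q_l,P_l).$$
Put $f=\langle u,\hat\theta_n-E_{\mathbf P}\hat\theta_n\rangle$ and $v=(1+\alpha)\Lambda^2/4$. As $\langle u,S\rangle$ is $\Lambda$-Lipschitz, we obtain
$$(E_{\mathbf Q}f)^2\le\frac{4v}{n}\sum_lE_{\mathbf Q}h^2(Q_l,P_l).\tag{4.5}$$

*Exponential moments.* Squared Hellinger distance is at most Kullback–Leibler divergence. By the chain rule, the sum in (4.5) is at most $K=\mathrm{KL}(\mathbf Q\|\mathbf P)$. Taking $d\mathbf Q\propto e^{sf}d\mathbf P$ gives
$$\log E_{\mathbf P}e^{sf}=sE_{\mathbf Q}f-K\le|s|\sqrt{4vK/n}-K\le vs^2/n.$$

*Variance.* Take $d\mathbf Q=(1+sf)\,d\mathbf P$ with $s$ small, and put $M_l=E_{\mathbf P}(f\mid X_1,\dots,X_l)$. Then
$$\frac{dQ_l}{dP_l}=\frac{1+sM_l}{1+sM_{l-1}}=1+s(M_l-M_{l-1})+O(s^2).$$
So the sum in (4.5) is $s^2\operatorname{Var}(f)/4+O(s^3)$, while $E_{\mathbf Q}f=s\operatorname{Var}f$. Letting $s\to0$ gives $\operatorname{Var}f\le v/n$. □

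**PROOF OF THEOREM 2.** We may assume $L>0$. By (1.1), $\mu\le\sqrt2$. Put $\eta_0=\max(\eta,\sqrt{D/n})$ and $\eta_m=2^m\eta_0$, stopping at the first $m$ with $\eta_m\ge2$. For each $m$ choose a maximal $\eta_m$-separated subset of $\mathcal M$. It is finite, and it is an $\eta_m$-net.

List the points of all these nets as $Q_i$, and put $s_i=\eta_m$ when $Q_i$ is taken from the $m$th net. Set $\mathcal C_i=B(Q_i,2s_i)$ and $\theta_i=\theta(Q_i)$. By (1.1),
$$\mu(Q_i,Q_j)\le h_{ij}+2s_i+2s_j.$$
Since $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$, condition (2.2) holds with $V=(1+\delta)L^2/4$ and $b_i^2=32Vs_i^2/\delta$.

We next bound $D_i$. The same display gives
$$h_{ij}^2+b_j^2/V\ge\mu(Q_i,Q_j)^2/3+28s_j^2-4s_i^2.$$
Fix $m$ and an integer $x\ge1$. At most $(x+1)^D$ indices $j$ have $s_j=\eta_m$ and $(x-1)\eta_m\le\mu(Q_i,Q_j)<x\eta_m$. For these the right side is at least $x^2\eta_m^2/6-4s_i^2$. As $n\eta_m^2\ge4^mD$ and $D\ge1$,
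$$\sum_je^{-cn(h_{ij}^2+b_j^2/V)}\le e^{4cns_i^2}\Big\{\sum_{m\ge0}\sum_{x\ge1}(x+1)e^{-c4^mx^2/6}\Big\}^D.$$
Thus $D_i\le C(D+ns_i^2)$.

Given $P$ and $Q$, take the least $m$ with $\eta_m\ge\mu(P,Q)$, and take $Q_i$ in the $m$th net within $\eta_m$ of $Q$. Then $P\in\mathcal C_i$, $|\theta_i-\theta(Q)|\le Ls_i$ and $s_i\le\eta_0+2\mu(P,Q)$. So (2.3) implies (2.4). The stability constant is $(1+\delta)^2L^2/4$, and replacing $\delta$ by $\delta/3$ completes the proof. □

**LEMMA 4.4.** *The Hellinger, Lévy and Prohorov distances are admissible. So is $\sup_{f\in\mathcal F}|Pf-Qf|$ for any class $\mathcal F$ of measurable functions with values in $[0,1]$.*

**PROOF.** Hellinger balls are convex because $h^2$ is convex. The other balls are defined by linear inequalities.

For $h$, inequality (1.1) follows from $h(Q,Q')=\sup_\pi h(Q|_\pi,Q'|_\pi)$ and the triangle inequality on each partition.

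In the other cases we use the bound $|Pf-P'f|\le h(P|_\pi,P'|_\pi)$, valid for $\pi$-measurable $f$ with values in $[0,1]$. For a class $\mathcal F$, choose $f$ nearly attaining $\mu(Q,Q')$ and approximate it uniformly by a simple function.

For the Lévy and Prohorov distances, let $A^s$ denote the closed $s$-enlargement of $A$. Take $s>r$, $s'>r'$ and $t>0$ with $s+s'+t<\mu(Q,Q')$. After possibly exchanging the two balls, there is a half-line (respectively, a closed set) $A$ with $Q(A)>Q'(A^{s+s'})+s+s'+t$. For $P$ and $P'$ in the two balls,
$$P(A^s)\ge Q(A)-s,\qquad P'(A^s)\le Q'(A^{s+s'})+s'.$$
Hence $P(A^s)-P'(A^s)>t$, which gives (1.1). □

**PROOF OF THEOREM 3.** Part (i) follows by integrating (2.4), and unbiasedness is immediate.

Put $f=\langle u,\hat\theta_k\rangle$ and $m(x)=Ef(x,X_2,\dots,X_k)$. Apply (2.1) with $X_1$ uniform on $\{x,y\}$ and the other observations drawn from $P$. This gives $(m(x)-m(y))^2/4\le v/k$. Lemma 4.5 now yields the variance bound and part (iii).

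For the tail bound, follow Hoeffding (1963) and write $U_n$ as an average, over permutations, of means of $\lfloor n/k\rfloor$ independent copies of $\hat\theta_k$. By Jensen's inequality and (2.1),
$$\log Ee^{s\langle u,U_n-T(P)\rangle}\le\frac{vs^2}{k\lfloor n/k\rfloor}\le\frac{2vs^2}n.$$
Chernoff's bound finishes the proof. □

**LEMMA 4.5.** *Let $f$ be a symmetric real function of $k$ i.i.d. observations with $\operatorname{Var}f\le v/k$. Suppose that $m(x)=Ef(x,X_2,\dots,X_k)$ has oscillation at most $2\sqrt{v/k}$. Then its $U$-statistic $U$, based on $n\ge k$ observations, has variance at most $v/n$. The law of $\sqrt n(U-Ef)$ is within $7\sqrt{vk/n}$ of $N(0,\sigma^2)$ in $W_1$, where $\sigma^2=k^2\operatorname{Var}m(X_1)\le v$.*

**PROOF.** Let $v_j$ be the contribution to $\operatorname{Var}f$ of the terms of order $j$ in the Hoeffding decomposition. Their contribution to $\operatorname{Var}U$ is $v_j\binom kj/\binom nj\le(k/n)^jv_j$. Thus $\operatorname{Var}U\le v/n$ and $\sigma^2=kv_1\le v$. Moreover,
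$$\sqrt n(U-Ef)=n^{-1/2}\sum_lI(X_l)+R_n,\qquad ER_n^2\le vk/n,$$
where $I=k(m-Ef)$ satisfies $|I|\le2\sqrt{vk}$.

If $\sigma=0$, the sum vanishes. Otherwise the $L_1$ Berry–Esseen bound [Chen, Goldstein and Shao (2011)] places its law within $3E|I|^3/(\sigma^2\sqrt n)\le6\sqrt{vk/n}$ of $N(0,\sigma^2)$ in $W_1$. □

**PROOF OF THEOREM 4.** We embed the parameter in a bounded subset of a Hilbert space, estimate there, and project back. Choose $\alpha\in(0,1)$ so that $v:=\{(1+\alpha)^3+\alpha\}^2\le1+\delta$. Let $\{\theta_i\}$ be a finite $\varepsilon$-net in the ball of radius $R$, and put $\Phi_i=N(\theta_i,I_d)$.

*Grouping.* As the line is partitioned more finely, the Fisher information of a grouped normal observation tends to one. So there are a finite partition into intervals and a number $\Delta_0>0$, depending only on $\alpha$, with the following property. For $0\le\Delta\le\Delta_0$, the grouped laws $N(0,1)$ and $N(\Delta,1)$ are at Hellinger distance at least $\Delta/\{2(1+\alpha)\}$, and both give every interval probability at least $c$.

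For each pair $i<j$, apply this partition to the coordinate of $x-\theta_i$ in the direction $\theta_j-\theta_i$. This cuts $\mathbb R^d$ into slabs. Let $\mathcal A$ consist of $\mathbb R^d$, the half-spaces bounding all these slabs, and the half-spaces $A_{ij}=\{x:\langle x-\theta_i,\theta_j-\theta_i\rangle\ge0\}$. Let $\pi$ be the finite partition generated by $\mathcal A$. For a finite measure $\nu$ on $\pi$ put
$$z_i(\nu)=\max_{A\in\mathcal A}|\nu(A)-\Phi_i(A)|.$$

*A two-point inequality.* Write $\Delta=|\theta_i-\theta_j|$, and recall that $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$. If $\Delta\le\Delta_0$, the triangle inequality on the slabs gives
$$\frac{\Delta}{2(1+\alpha)}\le h(\nu,\nu')+Cz_i(\nu)+Cz_j(\nu').$$
If $\Delta>\Delta_0$, use $A_{ij}$ instead. With $\Phi$ the standard normal distribution function, this gives the same upper bound for the constant $s_1=\sqrt{\Phi(\Delta_0)}-\sqrt{1/2}$.

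Put $\rho=\sqrt2s_1<1$. Let $e(t)\in L_2(\mathbb R^d)$ be $\rho$ times the root density of $N(t,\rho^2I_d/4)$. Then
$$|e(s)-e(t)|^2=2\rho^2\big(1-\exp\{-|s-t|^2/(2\rho^2)\}\big)\le\min(|s-t|^2,4s_1^2).$$
Combining the two cases,
$$|e(\theta_i)-e(\theta_j)|^2\le4(1+\alpha)^3h^2(\nu,\nu')+Cz_i(\nu)^2+Cz_j(\nu')^2.$$
Lemma 4.2 gives a map $S$ with squared Lipschitz constant at most $4(1+\alpha)^3$ and with $|S(\nu)-e(\theta_i)|\le Cz_i(\nu)$.

*The estimator.* Take $\tau$ and $\Pi$ from Lemma 4.6, and let $B_i$ be the closed ball of radius $\tau\rho$ about $e(\theta_i)$. Put $Y(\nu)=\Pi S(\nu)$ if $S(\nu)\in\bigcup_iB_i$, and $Y(\nu)=0$ otherwise. Then $|Y|\le R+1$. With the weights of Lemma 4.3, set $\hat\theta_k=E_wY(\nu_k)$. Define $T$ and $U_n$ from $\hat\theta_k$ as in Section 2.

*Its behavior near the model.* Fix $P$ and $\theta$ as in the theorem, and choose $i$ with $|\theta_i-\theta|\le\varepsilon$. Let $\tilde Y(\nu)$ be obtained by projecting $S(\nu)$ onto $B_i$ and then applying $\Pi$. This map is globally Lipschitz, and Lemma 4.3 shows that $\tilde\theta=E_w\tilde Y(\nu_k)$ is $(1+\alpha)^6$-stable. Also $|\tilde Y|\le R+1$ and $|\tilde Y-\theta_i|\le Cz_i$. Finally, $Y=\tilde Y$ whenever $z_i\le c_1$, for some $c_1=c_1(\delta)>0$.

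We have $z_i(\nu_k)\le2\varepsilon+\zeta$, where $\zeta=\max_{A\in\mathcal A}|\nu_k(A)-P(A)|$. For a class of sets of Vapnik–Chervonenkis dimension $O(d)$, the expected uniform deviation of an empirical measure is $O(\sqrt{d/k})$ [van der Vaart and Wellner (1996)]. Apply this to the sets $\{w>s,\ X\in A\}$ for each fixed $s$, and integrate over $s\in[0,W]$. This gives $E\zeta\le C\sqrt{d/k}\le C\varepsilon$.

Changing one pair $(X_l,w_l)$ changes $\zeta$ by at most $W/k$. So for $\varepsilon$ small enough, the bounded differences inequality gives
$$P\{z_i(\nu_k)>c_1\mid X_1=x\}\le e^{-ck}\quad\text{for every }x.$$
Since $k\ge C\log R$ with $C$ large, it follows that
$$E\big(|\hat\theta_k-\tilde\theta|^2\mid X_1=x\big)\le(2R+2)^2e^{-ck}\le\alpha^2/k.$$

Consequently $|T(P)-\theta|\le\varepsilon+CEz_i(\nu_k)+\alpha/\sqrt k\le C\varepsilon$. As in the proof of Theorem 3, $\langle u,\tilde\theta\rangle$ meets the hypotheses of Lemma 4.5 with constant $(1+\alpha)^6$. By the last display, $\langle u,\hat\theta_k\rangle$ meets them with constant $v$. That lemma gives the remaining assertions. □

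**LEMMA 4.6.** *For each $\alpha\in(0,1)$ there is $\tau\in(0,1/4)$, independent of $d$ and $\rho$, with the following property. For every $t_0\in\mathbb R^d$, each $\xi$ with $|\xi-e(t_0)|\le\tau\rho$ has a unique nearest point $e(\Pi\xi)$ in $e(\mathbb R^d)$, and $\Pi$ is $(1+\alpha)$-Lipschitz on this ball.*

This is a $d$-dimensional form of the curvature argument in Section 3 of Donoho and Liu (1988b).

**PROOF.** By scaling take $\rho=1$, so that $\langle e(s),e(t)\rangle=\exp(-|s-t|^2/2)$. The first and second derivatives of $e$ in a unit direction have norms $1$ and $\sqrt3$. Nearest points correspond to maximizers of $F_\xi(t)=\langle\xi,e(t)\rangle$.

Outside the ball $G=\{t:\exp(-|t-t_0|^2/2)\ge1-2\tau\}$ we have $F_\xi(t)<1-\tau\le F_\xi(t_0)$. So maximizers exist and lie in $G$. For small $\tau$, every second directional derivative of $F_\xi$ on $G$ is at most
$$-(1-2\tau)\{1+2\log(1-2\tau)\}+\sqrt3\,\tau\le-\frac1{1+\alpha}.$$
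Hence the maximizer is unique. If $t=\Pi\xi$ and $t'=\Pi\xi'$, strong concavity gives
$$\frac{|t-t'|}{1+\alpha}\le|\nabla F_\xi(t')|=|\nabla F_\xi(t')-\nabla F_{\xi'}(t')|\le|\xi-\xi'|.\qquad\square$$

**PROOF OF THEOREM 5.** (i) In the proofs of Theorems 1 and 2, the Hilbert structure of the parameter space enters only through Kirszbraun's theorem. Lemma 4.3 uses only the real functions $\langle u,S\rangle$. For $\mathbb B$-valued maps, both bounds in Lemma 4.2 are multiplied by $\kappa(\mathbb B)$, and the rest is unchanged.

(ii) Choose $v'$ with $v<v'<\kappa(\mathbb B)^2/4$. There are finite sets $A\subset A'$ in some $\mathbb R^m$ and a 1-Lipschitz map $f:A\to\mathbb B$ with no $2\sqrt{v'}$-Lipschitz extension to $A'$. Otherwise, since closed balls in $\mathbb B$ are compact, Tychonoff's theorem would give $\kappa(\mathbb B)\le2\sqrt{v'}$.

Choose $\gamma\in(0,1)$ with $\gamma^2v'>v$, and put $P_z=N(sz,I_m)$. Then
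$$h^2(P_z,P_{z'})=2\big(1-e^{-s^2|z-z'|^2/8}\big).$$
Let $\mathcal M=\{P_z:z\in A\}$ and $\theta(P_z)=\gamma sf(z)/2$. For small $s>0$ this parameter is 1-Lipschitz for $h$, and $P_z$ is within $r$ of $\mathcal M$ for all $z$ in the convex hull of $A'$.

Suppose the supremum in the theorem is at most $\gamma^2v'$ along a subsequence. For $z,z'$ in that convex hull, the Cauchy–Schwarz inequality gives
$$\langle u,E_{z'}\hat\theta_n-E_z\hat\theta_n\rangle^2\le\frac{\gamma^2v'}n\big(e^{ns^2|z-z'|^2}-1\big).$$
Subdividing segments shows that $z\mapsto E_z\hat\theta_n$ is $\gamma s\sqrt{v'}$-Lipschitz there. On $A$, consistency and the vanishing variances force $E_z\hat\theta_n\to\theta(P_z)$. A subsequential limit on $A'$, multiplied by $2/(\gamma s)$, is then a $2\sqrt{v'}$-Lipschitz extension of $f$. This is a contradiction, so the lower limit is at least $\gamma^2v'>v$. □

**PROOF OF THEOREM 6.** Let $Z$ be standard normal and $M=4K$. Put $g(z)=z$ for $|z|\le M$ and $g(z)=-\beta\operatorname{sign}z$ otherwise, with $\beta>0$ chosen so that $EZg(Z)=0$. Both $\beta P(|Z|>M)$ and $E(|Z|;|Z|>M)$ are at most $1/M$. Hence $E|g(Z)-Z|\le2/M$.

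Put $B=\max(M,\beta)$ and $a=2K\varepsilon$. Take $c_K$ so small that $aB\le1$, $\varepsilon\le1/(4K^2)$ and $na^2B^2\le d/4$.

For $u\in\{\pm d^{-1/2}\}^d$, let $P_u$ have density $1+ag(\langle u,x\rangle)$ with respect to $P_0=N(0,I_d)$. Its variation distance from $N(au,I_d)$ is
$$\tfrac12E\big|1+ag(Z)-e^{aZ-a^2/2}\big|\le\frac aM+\tfrac12(e^{a^2}-1-a^2)^{1/2}\le\frac aM+\frac{a^2}2\le\varepsilon.$$
So the hypothesis gives $\langle u,E_u\hat\theta_n\rangle\ge a-K\varepsilon=a/2$.

Let $L_u=dP_u^n/dP_0^n$, and let $\xi$ be the average of $uL_u$ over $u$. Then $E_0\xi=0$. We may assume that $\hat\theta_n$ has a finite covariance matrix $\Sigma$ under $P_0$. Averaging over $u$,
$$a/2\le E_0\langle\xi,\hat\theta_n-E_0\hat\theta_n\rangle\le(E_0|\xi|^2)^{1/2}(\operatorname{tr}\Sigma)^{1/2}.\tag{4.6}$$

Let $\varrho$ be the inner product of two independent uniform choices of $u$. Let $G(\varrho)=Eg(Z)g(Z')$, for standard normals with correlation $\varrho$. Then
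$$E_0|\xi|^2=E\,\varrho\,\{(1+a^2G(\varrho))^n-1\}.$$
The Hermite coefficients of $g$ of orders $0$, $1$ and $2$ vanish, so $|G(\varrho)|\le B^2|\varrho|^3$. The even moments of $\sqrt d\,\varrho$ are at most those of $Z$. Therefore
$$E_0|\xi|^2\le na^2B^2E\varrho^4e^{d\varrho^2/4}\le\frac{na^2B^2}{d^2}EZ^4e^{Z^2/4}\le\frac{17na^2B^2}{d^2}.$$
Now (4.6) gives $\operatorname{tr}\Sigma/d\ge d/(68B^2n)$. □

**PROOF OF THEOREM 7.** Let $\phi$ be the standard normal density, and let $\mathcal D$ be the open Hellinger ball of densities of radius $r$ about it. For small $r$, Lemma 4.6 with $\rho=2$ shows that $T_h$ is uniquely defined and continuous on $\mathcal D$. Put
$$F_m=\{p\in\mathcal D:\ P^n(|\hat\theta_n-T_h(p)|>a_n)\le1/3\text{ for all }n\ge m\}.$$
Hellinger convergence implies convergence of $P^n$ in variation for each fixed $n$. So by Fatou's lemma each $F_m$ is closed in $\mathcal D$. If the theorem fails, these sets cover $\mathcal D$. By Baire's theorem, some $F_m$ then contains a ball about a strictly positive density $p$.

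Put $t=T_h(p)$, $J=[t,t+1]$ and $\chi_j(x)=1_J(x)\operatorname{sign}\sin(2^j\pi x)$. Let $p_j$ be the density proportional to $p(1+s\chi_j)$. For a small fixed $s>0$, we have $p_j\in F_m$ for all large $j$.

The functions $\chi_j$ tend to zero weak-$*$ in $L_\infty$, and so do their tensor products. Hence $P_j^n(A)\to P^n(A)$ for every $n$ and every event $A$. Also $\sqrt{p_j}\to\sqrt p\,(1-\gamma1_J)$ weakly in $L_2$, where
$$\gamma=1-\tfrac12\big(\sqrt{1+s}+\sqrt{1-s}\big)>0.$$

The point $t_j=T_h(p_j)$ satisfies the first-order condition
$$\int\sqrt{p_j(x)}\,(x-t_j)\sqrt{\phi(x-t_j)}\,dx=0,$$
and $t$ satisfies the same condition for $p$. If $t_j\to t$ along a subsequence, passing to the limit gives
$$\gamma\int_J\sqrt{p(x)}\,(x-t)\sqrt{\phi(x-t)}\,dx=0,$$
which is false. So $|t_j-t|\ge b$ for some $b>0$ and all large $j$.

Fix $n\ge m$ with $2a_n<b$, and let $A=\{|\hat\theta_n-t|\le a_n\}$. Then $P^n(A)\ge2/3$, while $P_j^n(A)\le1/3$ for all large $j$. This contradicts $P_j^n(A)\to P^n(A)$. □
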